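\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\regret}{\textnormal{Regret}_{\gamma}}
\newcommand{\deff}{d_{\textnormal{eff}}}
\newcommand{\dpse}{d_{\textnormal{pse}}}
\newcommand{\ihi}{I_{\mathcal{H},*}}
\newcommand{\ihsi}{I_{\textnormal{HS},*}}
\newcommand{\vt}{\widetilde{V}}
\newcommand{\qt}{\widetilde{Q}}
\newcommand{\qh}{\widehat{Q}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
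\DeclarePairedDelimiter\inner{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{A Contraction Proof for Kernelized Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained regret analysis of the kernelized Q-learning algorithm of Liu and Su. It rests on one observation: once the exploration bonus is a little more than twice the confidence width, the optimistic regression update contracts the \emph{ratio} of two value functions. This replaces a lemma of the original proof, which we show to be false, and improves the horizon factor in the regret from $(1-\gamma)^{-5/2}$ to $(1-\gamma)^{-2}$. The algorithm and the assumptions on the model are unchanged. So is the bonus, with one exception: if the approximation error dominates the bonus, we need the user's upper bound on the effective dimension to be at least $5$ instead of at least $1$. Such a bound can always be supplied, at the cost of a constant factor.
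\end{abstract}

\section{Introduction}
Kernelized Q-learning (KQL), introduced by \citet{liu2022}, interacts with a $\gamma$-discounted Markov decision process along a single trajectory. After each step it performs one update of its value function,
\begin{align*}
\vt_t = F_t\vt_{t-1},
\end{align*}
where $F_t$ fits the Bellman targets by kernel ridge regression, adds a bonus, clips, and maximizes over actions. The main result of that paper, Theorem~6.1, bounds the regret of KQL for an arbitrary kernel in terms of an effective dimension and two covering numbers.

The difficulty is a mismatch of indices. The action at step $t$ is justified by what $\vt_{t-1}$ says about the next state, but on reaching that state the agent acts according to $\vt_{t+1}$. The original proof gets around this with a pointwise bound on the overestimation of the optimal Q-function, which it then sums using a discounted potential lemma. That pointwise bound is false (Appendix~\ref{app:example}), and we know of no other proof of the theorem.

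We show directly that the value functions move slowly. Write $g=qf+(1-q)\psi$, taking $q$ as close to $1$ as possible while $\psi$ stays essentially nonnegative. The range of $\psi$ is then about twice that of a value function. A bonus of about twice the usual size is therefore optimistic for $\psi$, and keeps its update essentially nonnegative. Since regression is affine, this says that $F_t$ contracts ratios (Lemma~\ref{lem:contraction}). The regret bound follows by telescoping.

The resulting proof uses one regression estimate, the contraction, and one scalar recursion. It needs no upper bound on the overestimation and no discounted potential lemma, and it invokes no lemma of \citet{liu2022}. It gives a bound for every bonus above an explicit threshold (Theorem~\ref{thm:main}), and hence the original bound with a better dependence on the horizon (Corollary~\ref{cor:original}). We fall short of the literal original statement in one case: when the approximation error dominates the bonus and the dimension parameter $d_\lambda$ lies in $[1,5)$, we must raise $d_\lambda$ to $5$ (Remark~\ref{rem:corner}).

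\section{Related Work}
\subsection{Reinforcement Learning}
Optimistic least-squares value iteration, and its analysis through a cover of the value functions, are due to \citet{jin2020} for linear models and \citet{yang2020} for kernels. Our confidence bounds follow these episodic analyses, as do those of \citet{liu2022}.

Without episodes, the obstacle is that regression is neither monotone nor nonexpansive in the supremum norm. For stochastic shortest paths, \citet{vial2022} use a contraction property in the case of orthogonal features. \citet{moulin2023} point to the lack of a general contraction argument; they and \citet{moulin2025} use regularized updates and resets instead. For average rewards, \citet{hong2024} replan only rarely, and \citet{hong2025} add a clipping step that forces successive value functions to stay close. Our final telescoping step is of the same kind as in these last two papers. The difference is that we obtain slow movement for the unmodified greedy update.

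The metric we use is that of \citet{thompson1963}, and proving contraction from positivity on a cone goes back to \citet{birkhoff1957}. In the tabular setting, \citet{zhang2021} enlarge a bonus to make the optimistic update monotone, which is similar in spirit. We have not seen these ideas applied to optimistic regression.

\subsection{Bandits}
The potential and self-normalized inequalities below are standard in linear and kernel bandits \citep{dani2008,srinivas2010,abbasi2011,abbasi2012,chowdhury2017,whitehouse2023}. The comparison between the log-determinant and the effective dimension appears in \citet{jezequel2019}. We claim no novelty for the lemmas of Section~\ref{sec:prelim}, and prove them in Appendix~\ref{app:prelim} so that the whole argument can be checked here.

\section{Preliminaries}\label{sec:prelim}
Let $\cH$ be a real reproducing kernel Hilbert space on a set $X$ with kernel $\cK$, and assume that $\cK_x=\cK(x,\cdot)$ satisfies $\norm{\cK_x}_\cH\le1$. We write $[n]=\{1,\dots,n\}$, $(u\otimes u)\phi=\inner{u,\phi}u$, and $\norm{\phi}_A^2=\inner{A\phi,\phi}$ for a positive operator $A$. A random variable $\eta$ is $\nu$-sub-Gaussian if $\mathbb{E}e^{z\eta}\le e^{z^2\nu^2/2}$ for all real $z$.

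Given $\lambda>0$ and $x_1,\dots,x_T\in X$, put $\cK_t=\cK_{x_t}$ and, for $t\in[T+1]$,
\begin{align*}
\Lambda_t=\lambda I+\sum_{\tau<t}\cK_\tau\otimes\cK_\tau,\qquad W_t=\Lambda_t^{-1},\qquad w_t(x)=\norm{\cK_x}_{W_t}.
\end{align*}
For $\phi\in\cH$ and real numbers $z_\tau$, Cauchy--Schwarz gives
\begin{align}
\abs{\phi(x)}\le\norm{\phi}_{\Lambda_t}w_t(x),\qquad
\norm{\phi}_\infty\le\norm{\phi}_\cH\le\frac{\norm{\phi}_{\Lambda_t}}{\sqrt\lambda},\qquad
\norm[\Big]{\sum_{\tau<t}z_\tau\cK_\tau}_{W_t}\le\sqrt T\max_\tau\abs{z_\tau}.\label{eq:cs}
\end{align}
The last inequality is the dual form of $\sum_{\tau<t}z_\tau\phi(x_\tau)\le\norm{z}_2\norm{\phi}_{\Lambda_t}$. The Sherman--Morrison formula reads
\begin{align}
W_{t+1}=W_t-u_t\otimes u_t,\qquad\text{where}\quad u_t=\frac{W_t\cK_t}{\sqrt{1+w_t(x_t)^2}}.\label{eq:sm}
\end{align}

\subsection{Effective Dimension and Pseudo Dimension}
Let $\mathfrak K$ be the Gram matrix of $x_1,\dots,x_T$. The effective dimension and the pseudo dimension are
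\begin{align*}
\deff=\tr\big((\mathfrak K+\lambda I)^{-1}\mathfrak K\big),\qquad \dpse=\ln\det(I+\mathfrak K/\lambda).
\end{align*}
Given a number $d_\lambda\ge1$, we abbreviate
\begin{align*}
D=d_\lambda\ln\frac{e(T+\lambda)}{\lambda},\qquad \Gamma=\frac{D}{\lambda\ln(1+1/\lambda)}.
\end{align*}
We will use freely that $\Gamma\ge D\ge d_\lambda\ge1$ and $\Gamma\ge d_\lambda/\lambda$.

\begin{lemma}[Potential bounds]\label{lem:potential}
If $\deff\le d_\lambda$, then
\begin{enumerate}
\item[\textnormal{(I).}] $\sum_{t\le T}\ln(1+w_t(x_t)^2)=\dpse\le D$ and $\sum_{t\le T}w_t(x_t)^2\le\Gamma$.
\item[\textnormal{(II).}] $\sum_{t\le T}\norm{u_t}_\cH^2\le\Gamma$, and $\norm{I-\lambda W_t}_{\textnormal{HS}}\le\sqrt{d_\lambda}$ for all $t\in[T+1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Self-normalized bound]\label{lem:selfnorm}
Let $(x_t)$ be predictable and $(\eta_t)$ adapted with respect to a filtration, with each $\eta_t$ conditionally $\nu$-sub-Gaussian. With probability at least $1-\delta$, for all $t\in[T+1]$,
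\begin{align*}
\norm[\Big]{\sum_{\tau<t}\eta_\tau\cK_\tau}_{W_t}^2\le\nu^2\Big(\sum_{\tau<t}\ln\big(1+w_\tau(x_\tau)^2\big)+2\ln\frac1\delta\Big).
\end{align*}
\end{lemma}

\subsection{Covering Number of Operators}
For $\phi\in\cH$ and a Hilbert--Schmidt operator $A$ on $\cH$, let
\begin{align*}
\norm{\phi}_*=\sup_x\abs{\phi(x)}\le\norm{\phi}_\cH,\qquad \norm{A}_*=\sup_x\abs{\inner{A\cK_x,\cK_x}}\le\norm{A}_{\textnormal{HS}}.
\end{align*}
(The absolute values are implicit in \citealp{liu2022}.) Denote by $\cN(\alpha,\ihi)$ and $\cN(\alpha,\ihsi)$ the smallest sizes of $\alpha$-nets, in $\norm{\cdot}_*$, of the unit balls of $\norm{\cdot}_\cH$ and $\norm{\cdot}_{\textnormal{HS}}$ respectively. The next lemma lets us take a union bound over \emph{pairs} of value functions at no extra cost.

\begin{lemma}[Coarser nets]\label{lem:net}
If either unit ball has an $\alpha$-net of size $N$, then it has a $4\sqrt\alpha$-net of size at most $\sqrt N$.
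\end{lemma}

\section{Setup}
The model is that of \citet{liu2022}. There is a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $\mathbb P$, and a reward $r_*:X\to[0,1]$, where $X=\mathcal S\times\mathcal A$. At step $t$ the agent is at $x_t=(s_t,a_t)$, collects $r_t=r_*(x_t)$, and moves to $s_{t+1}\sim\mathbb P(x_t)$. Fix $\gamma\in[0,1)$ and let $H=1/(1-\gamma)$. With $(M_*f)(x)=\mathbb E_{s'\sim\mathbb P(x)}f(s')$, the optimal value $V_*:\mathcal S\to[0,H]$ satisfies $V_*(s)=\max_a(r_*+\gamma M_*V_*)(s,a)$. The regret is
\begin{align*}
\regret(T)=(1-\gamma)\sum_{t=1}^T\big(V_*(s_t)-V_t\big)\le T,\qquad V_t=\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau .
\end{align*}

The kernel on $X$ is measurable and satisfies $\norm{\cK_x}_\cH\in[1/2,1]$. We assume that there are $r\in\cH$ and a linear map $M$ into $\cH$ such that, for every bounded measurable $f$ on $\mathcal S$,
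\begin{align*}
\norm{r}_\cH\le\rho,\qquad\norm{r-r_*}_\infty\le\epsilon,\qquad\norm{Mf}_\cH\le\rho\norm{f}_\infty,\qquad\norm{Mf-M_*f}_\infty\le\epsilon\norm{f}_\infty .
\end{align*}
Finally, $\sigma\in[0,1]$ is such that $f(s')-(M_*f)(x)$ is $\sigma$-sub-Gaussian for $s'\sim\mathbb P(x)$ whenever $\norm f_\infty\le1$. By shifting and scaling, this variable is $(\sigma h/2)$-sub-Gaussian whenever $f$ takes values in an interval of length $h$.

\section{Algorithm}
For bounded $f:\mathcal S\to\mathbb R$ and $t\in[T+1]$, define the regression, its optimistic version, and the full update by
\begin{align*}
R_tf=W_t\sum_{\tau<t}\big(r_\tau+\gamma f(s_{\tau+1})\big)\cK_\tau,\qquad
G_tf=R_tf+\beta w_t,\qquad
(F_tf)(s)=\max_a\clip_{[0,H]}(G_tf)(s,a).
\end{align*}
KQL with parameters $\lambda$ and $\beta$ maintains
\begin{align*}
\qh_t=R_t\vt_{t-1},\qquad\qt_t=\clip_{[0,H]}(\qh_t+\beta w_t),\qquad\vt_t=F_t\vt_{t-1},
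\end{align*}
and plays any $a_t$ that maximizes $\qt_t(s_t,\cdot)$. These are the relations of \citet[Fact~5.1]{liu2022}, written for all states as in their Appendix~C; the implementation plays no role. Since $R_1=0$, the function $\vt_1$ does not depend on $\vt_0$, and we set $\vt_0=\vt_1$.

\section{Main Results}
Given $p\in(0,1)$, $d_\lambda\ge1$ and $c_\lambda\ge0$, let
\begin{align*}
\ell=D+\ln\frac2p+c_\lambda,\qquad b=\rho\sqrt\lambda+\epsilon\sqrt T+\sigma\sqrt{\ell/2}.
\end{align*}
The three terms of $b$ account for regularization, approximation and noise, and $Hb$ is the confidence radius for one value function. The conditions on $d_\lambda$ and $c_\lambda$ are the original ones:
\begin{align}
d_\lambda\ge\deff,\qquad
c_\lambda\ge\ln\cN\Big(\frac{\lambda^2(1-\gamma)}{4T^2},\ihi\Big)+\ln\cN\Big(\frac{\lambda^3(1-\gamma)}{32(T+\lambda)^3},\ihsi\Big).\label{eq:cond}
\end{align}
Here $\deff$ refers to the realized trajectory, so the first condition is a random event.

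\begin{theorem}\label{thm:main}
Run KQL with any $\lambda>0$ and any $\beta\ge2.2\,Hb$. With probability at least $1-p$, if \eqref{eq:cond} holds, then
\begin{align*}
\regret(T)=\cO\big(H\beta\sqrt{T\Gamma}\big),
\end{align*}
where the implied constant is absolute.
\end{theorem}

We now specialize to the bonus of \citet[Theorem~6.1]{liu2022}, namely
\begin{align}
\beta=H\min\big(2\sqrt{T+\lambda},\,B\big),\qquad B=3\rho\sqrt\lambda+\epsilon\sqrt{Td_\lambda}+2\sigma\sqrt\ell.\label{eq:beta}
\end{align}

\begin{corollary}[The bound of Liu and Su]\label{cor:original}
Run KQL with the bonus \eqref{eq:beta}. Suppose that $d_\lambda\ge5$, or that $3\epsilon\sqrt T\le\rho\sqrt\lambda+\sigma\sqrt\ell$ (for instance, $\epsilon=0$). With probability at least $1-p$, if \eqref{eq:cond} holds, then
\begin{align*}
\regret(T)=\cO\left(\sqrt{\frac{Td_\lambda\log\frac{e(T+\lambda)}{\lambda}}{\log(1+1/\lambda)(1-\gamma)^4}}
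\left(\rho+\epsilon\sqrt{\frac{d_\lambda T}{\lambda}}+\sigma\sqrt{\frac{d_\lambda\log\frac{e(T+\lambda)}{\lambda p}+c_\lambda}{\lambda}}\right)\right).
\end{align*}
\end{corollary}

The original bound is the same expression with $(1-\gamma)^5$ in place of $(1-\gamma)^4$.

\begin{remark}[The remaining case]\label{rem:corner}
Suppose that $1\le d_\lambda<5$ and $3\epsilon\sqrt T>\rho\sqrt\lambda+\sigma\sqrt\ell$. Then \eqref{eq:beta} may lie below our threshold, and we neither prove nor refute the original statement for that exact bonus. However, $d_\lambda$ is only an upper bound chosen by the user. Replacing it by $5$ preserves \eqref{eq:cond}, multiplies $\beta$ by at most $\sqrt5$, and multiplies the bound by at most $5$. Thus, for \emph{all} values of the parameters, KQL run with $\max(d_\lambda,5)$ in \eqref{eq:beta} satisfies the bound of Corollary~\ref{cor:original}.
\end{remark}

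\begin{remark}[Linear and Gaussian RBF kernels]
Corollaries~6.2 and~6.4 of \citet{liu2022} are obtained by substituting estimates for $d_\lambda$ and $c_\lambda$ into their theorem. The same substitutions apply here, with $d_\lambda$ taken to be at least $5$, and save a factor of $\sqrt H$.
\end{remark}

\section{Where Next}
Optimism needs a bonus of about $Hb$, whereas our contraction needs about twice as much. It would be interesting to know whether KQL can suffer linear regret between these two levels, which is where the case of Remark~\ref{rem:corner} lies. A second question concerns the leading factor $H$ in Theorem~\ref{thm:main}. It enters only through the total movement of the value functions, which we measure over all states although the regret involves only the visited ones.

\appendix

\section{Proof of Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
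Let $z_i\in[0,T/\lambda]$ be the eigenvalues of $\mathfrak K/\lambda$. The nonzero ones are also those of $\Lambda_{T+1}/\lambda-I$, so $\deff=\sum_iz_i/(1+z_i)=\tr(I-\lambda W_{T+1})$. We have
\begin{align*}
\sum_{t\le T}\ln\big(1+w_t(x_t)^2\big)\stackrel{(a)}{=}\dpse=\sum_i\ln(1+z_i)\stackrel{(b)}{\le}\sum_i\frac{z_i}{1+z_i}\big(1+\ln(1+z_i)\big)\le D,
\end{align*}
where (a) is the matrix determinant lemma on the span of the $\cK_t$, and (b) is a rearrangement of $\ln(1+z)\le z$. Since $w_t^2\le1/\lambda$, concavity gives $\ln(1+w_t^2)\ge\lambda\ln(1+1/\lambda)\,w_t^2$, which proves (I).

By \eqref{eq:sm}, $I-\lambda W_t=\lambda\sum_{\tau<t}u_\tau\otimes u_\tau$. Its trace is at most $\lambda\sum_{\tau\le T}\norm{u_\tau}_\cH^2=\deff\le d_\lambda$. Its eigenvalues lie in $[0,1]$, so its squared Hilbert--Schmidt norm is at most its trace. This proves (II).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selfnorm}]
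The case $\nu=0$ is trivial, so rescale to $\nu=1$. Let $S_t=\sum_{\tau<t}\eta_\tau\cK_\tau$ and
$Y_t=\exp(\norm{S_t}_{W_t}^2/2)\prod_{\tau<t}(1+w_\tau(x_\tau)^2)^{-1/2}$. With the predictable quantities $m=\inner{W_tS_t,\cK_t}$ and $w=w_t(x_t)$,
\begin{align*}
\frac{Y_{t+1}}{Y_t}\stackrel{(a)}{=}\frac{1}{\sqrt{1+w^2}}\exp\Big(\frac{\eta_t^2}{2}-\frac{(\eta_t-m)^2}{2(1+w^2)}\Big)\stackrel{(b)}{=}\mathbb E_{Z\sim N(m,w^2)}\,e^{Z\eta_t-Z^2/2},
\end{align*}
where (a) follows from \eqref{eq:sm} and (b) is a Gaussian integral. Hence $Y_t$ is a nonnegative supermartingale with $Y_1=1$. By Ville's inequality, $\max_tY_t\le1/\delta$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\delta=4\sqrt\alpha$ and measure distances in $\norm\cdot_*$. The ball has diameter at most $2$, so we may assume $\delta<2$. Take points $\phi_1,\dots,\phi_n$ of the ball at pairwise distances greater than $\delta$. The $n^2$ points $\frac12(\phi_i+\frac\delta4\phi_j)$ also lie in the ball. Two of them are more than $\delta/4$ apart if their first indices differ, and more than $\delta^2/8$ apart otherwise. Since $\delta/4\ge\delta^2/8=2\alpha$, we get $n^2\le N$. A maximal family $\phi_1,\dots,\phi_n$ is a $\delta$-net.
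\end{proof}

\section{Proof of Main Results}
We first prove Theorem~\ref{thm:main}. The condition on $c_\lambda$ in \eqref{eq:cond} is deterministic, and we assume it. As $\regret(T)\le T$, we may also assume $\beta\sqrt\Gamma\le\sqrt T/20$. Then
\begin{align}
2.2H\epsilon\le\frac1{20},\qquad\beta\ge H\sqrt\lambda,\qquad\xi:=\frac{6\beta\sqrt{d_\lambda\lambda}}{T}\le\frac{0.3\,\beta}{\sqrt T}.\label{eq:regime}
\end{align}
Indeed, the first inequality follows from $\beta\ge2.2H\epsilon\sqrt T$, the second from $\rho\ge\norm{M1}_\infty\ge1-\epsilon\ge1/2$, and the third from $\sqrt{d_\lambda\lambda}\le\beta\sqrt\Gamma$.

\paragraph{The net.}
Apply Lemma~\ref{lem:net} to the two nets in \eqref{eq:cond} and rescale. We obtain a net of $\{\norm\phi_\cH\le2\beta/\sqrt\lambda\}$ of radius $4\beta\sqrt\lambda/T$, and a net of $\{\norm A_{\textnormal{HS}}\le\sqrt{d_\lambda}\}$ of radius $\sqrt{d_\lambda}\,(\lambda/(T+\lambda))^{3/2}$. Let $\cV$ be the deterministic set of functions
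\begin{align*}
s\mapsto\max_a\clip_{[0,H]}\Big(\phi(s,a)+\beta\sqrt{\inner{(I-A)\cK_{(s,a)},\cK_{(s,a)}}_+/\lambda}\Big),
\end{align*}
where $\phi$ and $A$ range over these nets and $y_+=\max(y,0)$. Then $\abs\cV^2\le e^{c_\lambda}$.

\paragraph{The metric.}
Let $\kappa=H/10$. For $f,g:\mathcal S\to[0,H]$, define the Thompson distance
\begin{align}
\Delta(f,g)=\norm[\Big]{\ln\frac{f+\kappa}{g+\kappa}}_\infty,\qquad\text{so that}\qquad\kappa\Delta(f,g)\le\norm{f-g}_\infty\le11\kappa\Delta(f,g).\label{eq:metric}
\end{align}
For distinct $f,g\in\cV$, put $q=e^{-\Delta(f,g)}$ and define $\psi_{f,g}$ by $g=qf+(1-q)\psi_{f,g}$. Since $q(g+\kappa)\le f+\kappa\le(g+\kappa)/q$,
\begin{align}
0\le\psi_{f,g}+\kappa=\frac{(g+\kappa)-q(f+\kappa)}{1-q}\le(1+q)(g+\kappa)\le2.2H.\label{eq:psi}
\end{align}

\paragraph{Test functions.}
The \emph{test functions} are the members of $\cV$, with $h=H$, and the $\psi_{f,g}$, with $h=2.2H$. There are at most $\abs\cV^2$ of them. Each takes values in an interval of length $h$ that contains $0$. Write $\theta_f=r+\gamma Mf$. As $1+\gamma h\le h$, every test function satisfies
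\begin{align}
\norm{\theta_f}_\cH\le\rho h,\qquad\norm{\theta_f-r_*-\gamma M_*f}_\infty\le\epsilon h.\label{eq:theta}
\end{align}
Finally, let $\eta_t(f)=f(s_{t+1})-(M_*f)(x_t)$ and $\zeta_t=\eta_t(\vt_{t-1})$. The first lemma collects all the probabilistic estimates.

\begin{lemma}[Concentration]\label{lem:event}
With probability at least $1-p$, if $\deff\le d_\lambda$, then
\begin{enumerate}
\item[\textnormal{(I).}] $\norm{R_tf-\theta_f}_{\Lambda_t}\le hb$ for every test function $f$ and every $t\in[T+1]$.
\item[\textnormal{(II).}] $-\sum_{t\le T}\zeta_t\le\beta\sqrt T$ and $\sum_{t\le T}\zeta_t^2\le2\beta^2T$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of $R_t$,
\begin{align*}
\Lambda_t(R_tf-\theta_f)=-\lambda\theta_f+\sum_{\tau<t}(r_*+\gamma M_*f-\theta_f)(x_\tau)\,\cK_\tau+\gamma\sum_{\tau<t}\eta_\tau(f)\,\cK_\tau .
\end{align*}
By \eqref{eq:cs} and \eqref{eq:theta}, the first two terms have $W_t$-norm at most $h\rho\sqrt\lambda$ and $h\epsilon\sqrt T$. Apply Lemma~\ref{lem:selfnorm} to each test function, with $\nu=\sigma h/2$ and $\delta=e^{-c_\lambda}p/2$. By Lemma~\ref{lem:potential}.(I), the third term then has $W_t$-norm at most $\frac{\sigma h}2\sqrt{2\ell}$. This gives (I) outside an event of probability $p/2$.

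Since $\beta\ge\sigma H\sqrt\ell$, each $\zeta_t$ is conditionally $\nu$-sub-Gaussian with $\nu=\beta/(2\sqrt\ell)$. In particular, conditionally on the past, $\mathbb Ee^{\zeta_t^2/(4\nu^2)}=\mathbb Ee^{Z\zeta_t/(\sqrt2\nu)}\le\mathbb Ee^{Z^2/4}=\sqrt2$, where $Z$ is an independent standard normal variable. By Chernoff's bound, each of
\begin{align*}
-\sum_{t\le T}\zeta_t\le\nu\sqrt{2T\ell},\qquad\sum_{t\le T}\zeta_t^2\le4\nu^2(T+\ell)
\end{align*}
fails with probability at most $e^{-\ell}\le p/4$. As $\ell\ge1$, these imply (II).
\end{proof}

From now on we assume that $\deff\le d_\lambda$ and that (I) and (II) hold. The rest of the argument is deterministic.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\mu=1/(22H)$. For all $f,g\in\cV$ and $t\in[T+1]$,
\begin{align*}
\Delta(F_tf,F_tg)\le(1-\mu)\Delta(f,g).
\end{align*}
\end{lemma}
\begin{proof}
Let $f\ne g$, $q=e^{-\Delta(f,g)}$, $\psi=\psi_{f,g}$ and $\kappa'=\kappa-1/20>0$. We have
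\begin{align*}
G_t\psi\stackrel{(a)}{\ge}\theta_\psi\stackrel{(b)}{\ge}-\gamma\kappa-2.2H\epsilon\stackrel{(c)}{\ge}-\kappa',
\end{align*}
where (a) uses Lemma~\ref{lem:event}.(I), \eqref{eq:cs} and $\beta\ge2.2Hb$; (b) uses \eqref{eq:psi}, \eqref{eq:theta} and $r_*\ge0$; and (c) uses \eqref{eq:regime} and $(1-\gamma)\kappa=1/10$. Since $G_t$ is affine,
\begin{align*}
G_tg+\kappa'=q(G_tf+\kappa')+(1-q)(G_t\psi+\kappa')\ge q(G_tf+\kappa').
\end{align*}
The set of pairs $(y,z)$ with $y+\kappa'\ge q(z+\kappa')$ contains $(0,0)$ and $(H,H)$, and is closed under coordinatewise maxima and minima. Hence $F_tg+\kappa'\ge q(F_tf+\kappa')$. Adding $1/20$ to both sides,
\begin{align*}
F_tg+\kappa\ge q(F_tf+\kappa)+\frac{1-q}{20}\stackrel{(a)}{\ge}\big((1-\mu)q+\mu\big)(F_tf+\kappa)\stackrel{(b)}{\ge}q^{1-\mu}(F_tf+\kappa),
\end{align*}
where (a) uses $F_tf+\kappa\le1.1H$ and (b) is the weighted AM--GM inequality. Exchanging $f$ and $g$ completes the proof.
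\end{proof}

\begin{lemma}[The iterates stay near the net]\label{lem:track}
There are $v_0=v_1,v_2,\dots,v_{T+1}\in\cV$ with $\norm{\vt_t-v_t}_\infty\le\xi$. Moreover, for $t\in[T+1]$,
\begin{align}
\abs[\big]{\qh_t-r_*-\gamma M_*\vt_{t-1}}\le\beta w_t+\beta/\sqrt T\quad\text{on }X.\label{eq:bellman}
\end{align}
\end{lemma}
\begin{proof}
We first check that $v_t$ exists whenever $\norm{\qh_t}_\cH\le2\beta/\sqrt\lambda$. Round $\qh_t$ and $I-\lambda W_t$ to the two nets, the latter by Lemma~\ref{lem:potential}.(II). Since $w_t\ge1/(2\sqrt{T+\lambda})$ and $\abs{\sqrt y-\sqrt{z_+}}\le\abs{y-z}/\sqrt y$ for $y>0$, the rounding changes $\vt_t$ by at most
\begin{align*}
\frac{4\beta\sqrt\lambda}{T}+2\beta\sqrt{T+\lambda}\cdot\frac{\sqrt{d_\lambda}}{\lambda}\Big(\frac{\lambda}{T+\lambda}\Big)^{3/2}\le\xi .
\end{align*}
As $\qh_1=0$, this provides $v_0=v_1$. Given $v_{t-1}$, Lemma~\ref{lem:event}.(I), \eqref{eq:cs} and \eqref{eq:regime} yield
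\begin{align*}
\norm{\qh_t-\theta_{v_{t-1}}}_{\Lambda_t}\le Hb+\norm{R_t\vt_{t-1}-R_tv_{t-1}}_{\Lambda_t}\le Hb+\sqrt T\xi\le\beta .
\end{align*}
Hence $\norm{\qh_t}_\cH\le\rho H+\beta/\sqrt\lambda\le2\beta/\sqrt\lambda$, so $v_t$ exists. The same display gives \eqref{eq:bellman}, because $\theta_{v_{t-1}}$ is uniformly within $\epsilon H+\xi\le\beta/\sqrt T$ of $r_*+\gamma M_*\vt_{t-1}$.
\end{proof}

\begin{lemma}[Total movement]\label{lem:move}
$\sum_{t=1}^T\norm{\vt_{t+1}-\vt_t}_\infty=\cO\big(H\beta\sqrt{T\Gamma}\big)$.
\end{lemma}
\begin{proof}
By \eqref{eq:sm}, one new observation changes the regression and the width by
\begin{align*}
R_{t+1}\vt_{t-1}-\qh_t=\frac{r_t+\gamma\vt_{t-1}(s_{t+1})-\qh_t(x_t)}{\sqrt{1+w_t(x_t)^2}}\,u_t,\qquad
0\le w_t-w_{t+1}\le\sqrt{w_t^2-w_{t+1}^2}=\abs{u_t}.
\end{align*}
By \eqref{eq:bellman}, the numerator is at most $\abs{\zeta_t}+\beta(1+w_t(x_t))$ in absolute value. Therefore
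\begin{align*}
\norm{F_{t+1}\vt_{t-1}-\vt_t}_\infty\le m_t:=(\abs{\zeta_t}+3\beta)\norm{u_t}_\cH,\qquad\sum_{t\le T}m_t\stackrel{(a)}{\le}5\beta\sqrt{T\Gamma},
\end{align*}
where (a) uses Cauchy--Schwarz, Lemma~\ref{lem:event}.(II) and Lemma~\ref{lem:potential}.(II).

By \eqref{eq:cs}, $F_{t+1}$ is $\sqrt{T/\lambda}$-Lipschitz in the supremum norm. With $\xi'=(1+\sqrt{T/\lambda})\,\xi\le7\beta\sqrt{\Gamma/T}$, it follows that
\begin{align*}
\norm{v_{t+1}-F_{t+1}v_t}_\infty\le\xi',\qquad\norm{v_t-F_{t+1}v_{t-1}}_\infty\le\xi'+m_t .
\end{align*}
The triangle inequality, \eqref{eq:metric} and Lemma~\ref{lem:contraction} now give
\begin{align*}
\Delta(v_{t+1},v_t)\le(1-\mu)\Delta(v_t,v_{t-1})+(2\xi'+m_t)/\kappa .
\end{align*}
Summing over $t\in[T]$ and using $v_0=v_1$, we get $\kappa\sum_{t\le T}\Delta(v_{t+1},v_t)\le19\beta\sqrt{T\Gamma}/\mu$. The lemma follows, since $\norm{\vt_{t+1}-\vt_t}_\infty\le11\kappa\Delta(v_{t+1},v_t)+2\xi$.
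\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $r_*+\gamma M_*\vt_{t-1}$ takes values in $[0,H]$, so \eqref{eq:bellman} gives, after clipping,
\begin{align}
-\beta/\sqrt T\le\qt_t-r_*-\gamma M_*\vt_{t-1}\le2\beta w_t+\beta/\sqrt T.\label{eq:sandwich}
\end{align}
Let $y_t=\sup_s(V_*-\vt_t)(s)$. The lower bound implies $y_t\le\gamma y_{t-1}+\beta/\sqrt T$. Since $y_0=y_1$, we get $y_t\le H\beta/\sqrt T$, first for $t=1$ and then for all $t$. Also, $(1-\gamma)\sum_{t\le T}V_t\ge\sum_{t\le T}(1-\gamma^t)r_t\ge\sum_{t\le T}r_t-H$. Consequently,
\begin{align*}
\regret(T)&\le H+\beta\sqrt T+\sum_{t=1}^T\big((1-\gamma)\vt_t(s_t)-r_t\big)\\
&\stackrel{(a)}{\le}2H+\beta\sqrt T+\sum_{t=1}^T\big(\qt_t(x_t)-r_t-\gamma\vt_{t+1}(s_{t+1})\big)\\
&\stackrel{(b)}{\le}2H+2\beta\sqrt T+\sum_{t=1}^T\big(2\beta w_t(x_t)-\gamma\zeta_t+\norm{\vt_{t+1}-\vt_{t-1}}_\infty\big)\\
&\stackrel{(c)}{=}\cO\big(H\beta\sqrt{T\Gamma}\big),
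\end{align*}
where (a) shifts an index and uses the greedy choice $\vt_t(s_t)=\qt_t(x_t)$; (b) is the upper bound in \eqref{eq:sandwich}; and (c) uses Lemma~\ref{lem:potential}.(I) with Cauchy--Schwarz, Lemma~\ref{lem:event}.(II), Lemma~\ref{lem:move}, and $H\le\beta/\sqrt\lambda\le\beta\sqrt\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $\ell\le2(d_\lambda\ln\frac{e(T+\lambda)}{\lambda p}+c_\lambda)$, it suffices to show that $\regret(T)=\cO(H^2B\sqrt{T\Gamma})$. If $B\ge2\sqrt{T+\lambda}$, this follows from $\regret(T)\le T$. Otherwise $\beta=HB$, and under either hypothesis
\begin{align*}
B-2.2\,b\ge0.8\rho\sqrt\lambda+0.4\sigma\sqrt\ell+\big(\sqrt{d_\lambda}-2.2\big)\epsilon\sqrt T\ge0,
\end{align*}
so Theorem~\ref{thm:main} applies.
\end{proof}

\section{A Counterexample to the Pointwise Bound}\label{app:example}
This section is not used above; it explains why the original argument had to be replaced. For $\epsilon=0$, Lemma~C.5 of \citet{liu2022} asserts that, on their confidence event,
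\begin{align}
\qt_t(x)\le Q_*(x)+2\beta\sum_{\tau\le t}\gamma^{t-\tau}w_\tau(x),\qquad\text{where }Q_*=r_*+\gamma M_*V_*.\label{eq:false}
\end{align}
Its induction step replaces the widths at the successors of $x$ by the widths at $x$.

Take two states $0,1$ and actions $a\in[100]$. All rewards are zero, every action switches the state, and $s_1=0$. Use the linear kernel on $\mathbb R^{101}$ with orthonormal features, $e_0$ for every $(0,a)$ and $e_a$ for $(1,a)$. Let $\gamma=1/2$, $\lambda=1$, $\epsilon=\sigma=0$ and $\rho=\sqrt{101}$. Then $Q_*=0$, and \eqref{eq:beta} gives $\beta=6\sqrt{101}$ for all large $T$. The confidence event holds surely, because $\abs{\qh_t-\gamma M_*\vt_{t-1}}\le w_t^2\le\beta w_t$.

Let $t=2n+1\le T$ with $n\to\infty$. Before step $t-1$, some action at state $1$ has been tried at most $n/100$ times. As $\qh_{t-1}\ge0$, we get $\vt_{t-1}(1)\ge(10-o(1))\beta/\sqrt n$, and hence
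\begin{align*}
\qt_t(0,a)\ge\frac12\cdot\frac n{n+1}\,\vt_{t-1}(1)\ge(5-o(1))\frac\beta{\sqrt n}.
\end{align*}
At $x=(0,a)$, however, the right side of \eqref{eq:false} equals $2\beta\sum_{\tau\le t}2^{\tau-t}(1+\lfloor\tau/2\rfloor)^{-1/2}=(4+o(1))\beta/\sqrt n$. So \eqref{eq:false} fails, even at the pair being played.

Separately, their Lemma~C.3 bounds $\norm{W_t}_{\textnormal{HS}}$, which is infinite when $\cH$ is infinite-dimensional. This is why we cover the finite-rank operator $I-\lambda W_t$ instead.

\end{document}
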